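# The Price of Hidden Weights: Exact Regret of Multi-agent Bandits with Heavy-tailed Graphs and Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the regret bounds of Wang and Xu for multi-agent bandits with heavy-tailed graphs and rewards can be improved in large networks. There are $M$ clients and $K$ arms, rewards have $1+\epsilon$ moments, and gaps have order $\Delta=M^{-\gamma}$. For explicit ranges of $\gamma$, we prove that the minimax total regret is $(1-1/K)(\tau+o(1))M\Delta\log M$, and we identify $\tau$. Suppose the attraction weights have finite variance, and let $\kappa$ be the growth rate of neighborhoods. Then $\tau=\frac\gamma\kappa(1+\frac1\epsilon)$ for homogeneous rewards and $\tau=\frac\gamma\kappa\max\{1+\frac1\epsilon,\frac2\omega\}$ for heterogeneous rewards, where $\omega$ is a harmonic measure. If the variance is infinite, hubs reduce the homogeneous constant to zero, while the heterogeneous constant stays positive and traces a cycloid. The extra cost arises because local means may depend on the unobserved weights that determine who is heard.

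## 1 Introduction

In a multi-armed bandit, a learner repeatedly selects an arm and tries to lose little reward relative to the best arm. In the cooperative multi-agent version, $M$ clients play simultaneously and exchange messages over a graph. Their target is the arm with the best mean averaged over all clients.

Xu and Klabjan [2] studied this problem on dense random graphs, and Dubey and Pentland [3] studied heavy-tailed rewards on fixed graphs. Wang and Xu [1] introduced the model considered here. Each client has a hidden power-law weight with index $\alpha>1$, and a sparse graph is redrawn from these weights in every round. They state regret bounds of order nearly $M^{1-1/\alpha}\log T$ for homogeneous rewards and $M\log T$ for heterogeneous rewards. Both algorithms have a start-up phase of order $(\log M)^2\log T$ rounds.

Liu et al. [4] later obtained the centralized regret plus a network term on Erdős–Rényi graphs with bounded rewards. At constant average degree, their network term is $O(M^2\log T)$, and their lower bound matches only the centralized term. The lower bounds of [5] concern the dependence on $T$. Those of [6, 7] charge for the time that information takes to travel. These results do not determine the network cost in the model of [1], which dominates the regret when $M$ is large.

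Travel time is only part of that cost. A client hears from others in proportion to their weights. If well-connected clients prefer different arms, its sample is biased. Correcting the bias requires the weights, which are revealed only gradually through degrees.

We therefore ask: *what is the smallest achievable regret in a large heavy-tailed network, and how much of it is due to the weights being hidden?*

### 1.1 Main Contributions

We prove lower bounds against all algorithms, and we give algorithms with the same leading constant. For gaps of order $\Delta=M^{-\gamma}$, the minimax regret is $(1-1/K)(\tau+o(1))M\Delta\log M$, with $\tau$ as follows.

| Weights | Homogeneous | Heterogeneous |
|---|---|---|
| Finite variance, e.g. $\alpha>2$ | $\frac\gamma\kappa(1+\frac1\epsilon)$ | $\frac\gamma\kappa\max\{1+\frac1\epsilon,\frac2\omega\}$, for $\gamma<\omega/2$ |
| Infinite variance, e.g. $\alpha<2$ | $0$ | $\ell(\gamma)/c_h$, for $\gamma\le\gamma_0\approx0.4637$ |

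Here $c_h$ is the smallest possible weight. The rate $\kappa$ is defined in Section 2, and $\omega$ and $\ell$ in Section 5. Throughout, $\gamma<\epsilon/(1+\epsilon)$.

With finite variance, heterogeneity is free to leading order exactly when $\omega\ge2\epsilon/(1+\epsilon)$, a condition involving both tails. With infinite variance, it costs an unbounded factor. In both cases the extra cost vanishes if each client is told its own weight.

Section 2 states the model, and Section 3 analyzes the graphs. Sections 4 and 5 treat homogeneous and heterogeneous rewards. Section 6 concludes, and the appendices contain the full proofs.

## 2 Problem Formulation

Write $[M]=\{1,\dots,M\}$. Limits are taken as $M\to\infty$, with the number of arms $K\ge2$ fixed. Constants $c,C>0$ may depend on fixed parameters. For $q:\mathbb Z_+\to\mathbb C$ and a Poisson variable $\Pi_\lambda$ of mean $\lambda$, let $\|q\|_\lambda^2=\mathbf E|q(\Pi_\lambda)|^2$.

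The weights $h_1,\dots,h_M$ are independent copies of $h\sim F$, and $\theta=\mathbf Eh$. Given the weights, each edge $\{i,j\}$ belongs to $G_t$ with probability $\min\{1,h_ih_j/(\theta M)\}$, independently over pairs and rounds. Put
$$w(S)=\sum_{j\in S}h_j,\qquad \nu=\mathbf Eh^2/\theta,\qquad \kappa=\log(1+\nu)\in(0,\infty].$$

In round $t$, client $m$ pulls an arm $a_m^t$, observes its reward, and sees its neighbors in $G_t$. Neighbors then exchange arbitrary messages simultaneously. Clients know $F$ and all parameters, and they may share randomness. They do not observe the weights.

**Assumption 1 (Heavy-tailed graph).** The tail $\mathbf P(h>x)$ is regularly varying with index $-\alpha$, where $\alpha>1$.

**Assumption 2 (Support).** We have $h\ge c_h>0$, and $F$ has a density that is bounded away from zero on compact subsets of $(c_h,\infty)$.

**Assumption 3 (Rewards).** Rewards are independent. Those of arm $k$ at client $i$ have a fixed law, with mean $\mu_k^i\in[0,1]$ and central $(1+\epsilon)$-th absolute moment at most $\rho$. Here $\epsilon\in(0,1]$ and $\rho>0$.

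These are the assumptions of [1] with two additions. The first is bounded means, which its proofs also use. The second is the density condition, which holds for Pareto weights and is needed only for our heterogeneous lower bounds. We use Assumption 1 only to obtain a finite moment of some order above one.

Let $\mu_k=M^{-1}\sum_i\mu_k^i$. The total regret is
$$R_T=\sum_{t\le T}\sum_{m\in[M]}\Big(\max_k\mu_k-\mu_{a_m^t}\Big).$$
The definition in [1] divides by $M$, but its bounds are obtained by summing over clients. We compare totals.

An *environment* is a possibly randomized rule that sees the weights and then chooses the reward laws. There must be one optimal arm, and all other gaps must lie in $[\Delta/2,\Delta]$. Thus preferences may depend on connectivity, but not on the realized graphs. Define
$$R^{\rm het}=\inf_{\text{algorithms}}\ \sup_{\text{environments}}\mathbf E R_T.$$
Define $R^{\rm hom}$ in the same way, with all clients required to have the same reward laws.

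**Assumption 4 (Large network).** Let $r_0=\epsilon/(1+\epsilon)$. We have $\Delta=M^{-\gamma}$ for a fixed $\gamma\in(0,r_0)$. Also, $T/\log M\to\infty$ and $\log T=M^{o(1)}$.

The condition $\gamma<r_0$ says that the centralized regret $\Delta^{-1/\epsilon}\log T$ of [8] is polynomially smaller than $M\Delta$, the cost of one round of mistakes.

## 3 Analyses on Random Graphs

This section describes how many clients an observer hears from and how it can sample them. The proofs are in Appendix A.

### 3.1 Hubs and Light Clients

Call a client *light* if its degree in $G_1$ is at most $\log^2M$. Let $\mathcal L$ be the set of light clients.

**Lemma 3.1.** The following *regular event* has probability $1-o(1)$.

1. Both $w([M])$ and $w(\mathcal L)$ equal $(1+o(1))\theta M$, and $\max_i h_i\le M^{1-c}$.
2. If $\kappa<\infty$, then $\sum_ih_i^2\le CM$.
3. We have $\{j:h_j\le\log M\}\subseteq\mathcal L\subseteq\{j:h_j\le\log^3M\}$.

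### 3.2 Information Delay

A client's *log* is everything it has observed or received. In our algorithms, clients always forward their logs.

Fix an observer $m$ and a round $t$. Set $S_t=\{m\}$, and let $S_{s-1}$ consist of $S_s$ and its neighbors in $G_s$. Thus $S_s$ contains the clients whose logs at the end of round $s$ reach $m$ by the end of round $t$. Put $u_0=\lceil\sqrt{\log M}\rceil$.

**Lemma 3.2.**

1. If $\kappa<\infty$, then $\mathbf Ew(S_s)\le\theta e^{\kappa(t-s)}$.
2. Fix $0<\kappa'<\kappa$ and $\eta\in(0,1)$. With probability $1-o(1)$, all $s\le t-u_0$ satisfy
$$w(S_s\cap\mathcal L)\ge\min\{e^{\kappa'(t-s-u_0)},M^{1-\eta}\}.$$
3. Let $\mathsf T_m$ be the round in which $m$ first holds every client's round-$K$ log. Then $\mathbf E\mathsf T_m^2=O(\log^2M)$.

These are standard growth and flooding estimates, in the style of [14, 15].

### 3.3 Size-biased Surveys

Suppose that client $i$ pulls arm $k$ in round $k$ and receives $X_{i,k}$. A *survey at level* $n\ge0$ uses three quantities:

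- $D_i^n$ counts the contacts of $i$ with light clients in rounds $K+1,\dots,K+n$.
- $\mathcal R_n=S_{K+n+1}\cap\mathcal L$ is the set of *reporters*.
- $B_i^n$ counts the neighbors of $i$ in $\mathcal R_n$ in round $K+n+1$.

The observer knows $B_i^n$. Whenever $B_i^n>0$, it also knows $X_{i,k}$ and $D_i^n$. Higher levels reveal more about each sampled weight, but they have fewer reporters.

**Lemma 3.3.** Condition on the reward laws, on weights and $G_1$ in the regular event, and on $\mathcal R_n$, with $w=w(\mathcal R_n)>0$. For each $i$, let $Y_i$ be a function of $(X_{i,k},D_i^n)$. Assume that $\max_i\mathbf EY_i^2\le v$ and $\sum_ih_i^2\mathbf EY_i^2\le vM$. Set
$$\widehat Y=\frac{\sum_iB_i^nY_i}{\sum_iB_i^n},\qquad \overline Y=\frac{\sum_ih_i\mathbf EY_i}{\sum_ih_i},$$
with $0/0=0$. Then
$$\mathbf P\Big(\sum_iB_i^n<\frac w2\Big)\le\frac Cw,\qquad \mathbf E\Big[|\widehat Y-\overline Y|;\ \sum_iB_i^n\ge\frac w2\Big]\le C\sqrt{\frac vw}.$$

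## 4 Homogeneous Rewards

This section provides the benchmark against which heterogeneity is measured.

### 4.1 Algorithm

Write $[X]_N=X\mathbf 1\{|X|^{1+\epsilon}\le e^N\}$ for a truncated reward, as in [8]. All our algorithms follow one schedule, with a decision time $t_*$.

**Arm selection.**

1. Pull each arm once in rounds $1,\dots,K$.
2. Pull uniformly random arms through round $t_*$.
3. Compute estimates $\hat\mu_k$, and pull their maximizer until all round-$K$ logs have arrived.
4. From then on, pull the maximizer of $M^{-1}\sum_i[X_{i,k}]_{\log M}$.

**Information update.** Fix a small $\eta>0$ and $0<\kappa'<\kappa$. For homogeneous rewards, take
$$N=(1+\eta)\frac{\gamma}{r_0}\log M,\qquad t_*=K+u_0+\lceil N/\kappa'\rceil.$$
Let $\hat\mu_k$ be the average of $[X_{i,k}]_N$ over $i\in S_K\cap\mathcal L$. In all algorithms, the sets $S_s$ are taken with $t=t_*$.

### 4.2 Regret Analysis

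**Theorem 4.1.** Under Assumptions 1–4,
$$R^{\rm hom}=\Big(1-\frac1K\Big)(\tau_0+o(1))M\Delta\log M,\qquad \tau_0=\frac\gamma\kappa\Big(1+\frac1\epsilon\Big),$$
where $\tau_0=0$ if $\kappa=\infty$.

*Proof sketch.* About $\Delta^{-1-1/\epsilon}$ samples are necessary and sufficient to find the best arm. By Lemma 3.2, they arrive after about $\tau_0\log M$ rounds. Until then, a client can only guess. See Appendix C.1.

## 5 Heterogeneous Rewards

Two constants measure the difficulty of removing the sampling bias.

**The harmonic measure.** For $z\in\mathbb C$, put $\chi(z)=\max\{|z|,c_h\}$ and
$$Q(z)=\min_{x\ge c_h}\frac{|z-x|^2}{2x}=\frac{|z-\chi(z)|^2}{2\chi(z)}.$$
The function $Q$ is convex, and it equals $|z|-\Re z$ when $|z|\ge c_h$. For $\kappa<\infty$, define
$$\mathcal D=\{z:Q(z)<\kappa/2\}=\bigcup_{x\ge c_h}\{z:|z-x|<\sqrt{\kappa x}\}.$$

If $\kappa\le c_h$, then $0\notin\mathcal D$, and we set $\omega=1$. Otherwise, $\omega\in(0,1)$ is the probability that planar Brownian motion started at $0$ leaves $\mathcal D$ before hitting $[c_h,\infty)$. It depends only on $\kappa/c_h$. Appendix B.1 shows that
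$$\omega=\frac2\pi\arctan\sinh\big(\pi\sqrt{c_h/\kappa}\big)\qquad\text{if }\kappa\ge4c_h.\tag{1}$$

**The cycloid.** Define a continuous increasing function $\ell$ on $(0,1/2)$ by
$$a=\frac{\vartheta+\sin\vartheta\cos\vartheta}{\pi},\qquad \ell(a)=\frac{\sin^2\vartheta}{\pi^2},\qquad 0<\vartheta<\frac\pi2.\tag{2}$$
Then $\ell(a)\sim a^2/4$ as $a\to0$. Let $\gamma_0\approx0.4637$ solve $\ell(\gamma_0)=1/(4+\pi^2)$.

### 5.1 Algorithm

A survey samples clients in proportion to their weights, so we need to estimate reciprocal weights from contact counts. Fix a small $\eta>0$, and put $c'=(1-\eta)c_h$. Appendix B constructs the following kernels.

**Lemma 5.1 (Many levels).** Let $\kappa<\infty$, $\kappa'=(1-\eta)\kappa$ and $a=\omega/2$. For every $N>0$ there are real functions $q_n^N$, $n\ge1$, which vanish for $n>\lceil N/\kappa'\rceil$, such that for all $x\ge c'$,
$$\Big|\sum_n\mathbf Eq_n^N(\Pi_{nx})-\frac1x\Big|\le C(1+N)e^{-aN},\qquad \|q_n^N\|_{nx}\le C(1+N)e^{-aN}e^{(N-\kappa'n)/2}.$$

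**Lemma 5.2 (One level).** Fix $a\in(0,1/2)$. For every $N>0$ and $n\ge\ell(a)N/c'$ there is a real function $q_n^N$ such that for all $x\ge c'$,
$$\Big|\mathbf Eq_n^N(\Pi_{nx})-\frac1x\Big|\le C(1+N)^2e^{-aN},\qquad \|q_n^N\|_{nx}\le C(1+N)e^{-aN}\frac{e^{N/2}}x.$$

**Information update.** Large rewards are rare, so they receive a coarser and less noisy correction. Write $\langle X\rangle=\max\{1,|X|\}$ and $N(X)=N-(1+\epsilon)\log\langle X\rangle$. Kernels with a nonpositive superscript are zero. We use the schedule of Section 4.1 with
$$Y_{i,k}^n=X_{i,k}\,q_n^{N(X_{i,k})}(D_i^n),\qquad \hat\mu_k=\sum_{\text{levels }n}\frac{\sum_iB_i^nY_{i,k}^n}{\sum_iB_i^n}.\tag{3}$$
This estimates $\mu_k$ up to a positive factor common to all arms.

**Parameters.**

- If $\kappa<\infty$, use Lemma 5.1. Set $r=\min\{\omega/2,r_0\}$ and $N=(1+\eta)(\gamma/r)\log M$. The levels are $1,\dots,\lceil N/\kappa'\rceil$, and $t_*=K+1+\lceil N/\kappa'\rceil+2u_0$.
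- If $\kappa=\infty$, use Lemma 5.2 with $a=r=\gamma/(1-2\eta)$. Set $N=(1-\eta)\log M$ and $\kappa'=1/\eta$. The only level is $n=\lceil\ell(a)N/c'\rceil$, and $t_*=K+1+n+u_0+\lceil\eta\log M\rceil$.

**Comparison with prior work.** Inverse-degree weighting is classical in network sampling [12]. Combining many coarse observations with a few precise ones is the idea of multilevel Monte Carlo [13]. Here the network dictates the sample size at each level, and the kernels are optimized for those sizes.

### 5.2 Regret Analysis

Assumptions 1–4 are in force throughout.

**Theorem 5.3 (Finite variance).** If $\mathbf Eh^2<\infty$ and $\gamma<\omega/2$, then
$$R^{\rm het}\sim\Big(1-\frac1K\Big)\frac\gamma\kappa\max\Big\{1+\frac1\epsilon,\ \frac2\omega\Big\}M\Delta\log M.$$

**Theorem 5.4 (Infinite variance).** If $\mathbf Eh^2=\infty$ and $\gamma\le\gamma_0$, then
$$R^{\rm het}\sim\Big(1-\frac1K\Big)\frac{\ell(\gamma)}{c_h}M\Delta\log M.$$
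The restriction $\gamma\le\gamma_0$ is automatic when $\epsilon\le0.86$.

*Proof sketch.* The upper bounds combine the kernels with Lemma 3.3. For the lower bounds, the advantage of the best arm oscillates as a function of the client's weight. Cauchy's formula provides an oscillation that imitates an advantage held only by clients of weight zero, who would never be heard. The advantage therefore affects the global mean but almost cancels in every observer's data. See Appendices C.2–C.4.

The same arguments give the order of the regret for every gap exponent.

**Theorem 5.5.** For all $\alpha>1$ and $\gamma\in(0,r_0)$, we have $R^{\rm het}=\Theta(M\Delta\log M)$. The lower bound holds even for deterministic rewards in $\{0,1\}$.

The next result identifies the source of the extra cost.

**Proposition 5.6.** Suppose that each client knows its own weight, or that the environment chooses reward laws independently of the weights. Then the heterogeneous minimax regret satisfies the formula of Theorem 4.1.

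**Remark 1 (Three phases).** Let $\mathbf P(h>x)=x^{-\alpha}$ for $x\ge1$, let $\epsilon=1$, and take $\gamma$ small. For $\alpha>2$, we have $\kappa=\log(2+\frac1{\alpha-2})$. The ratio $R^{\rm het}/R^{\rm hom}$ therefore tends to:

- $1$, if $\alpha\ge\alpha_*=2+1/(e-2)\approx3.39$;
- $1/\omega\in(1,\infty)$, if $2<\alpha<\alpha_*$;
- $\infty$, if $1<\alpha\le2$.

**Comparison with existing work.** Theorem 5.1 of [1] has the form
$$O\big(M\Delta^{-1/\epsilon}\log T+M\Delta(\log M)^2\log T\big).$$
Under Assumption 4, Theorem 5.5 improves this by a factor $\Delta^{-1-1/\epsilon}M^{o(1)}$ and rules out any further improvement in order. The heterogeneous algorithm of [1] makes no use of hubs. Our results show that hubs affect the optimal constant but cannot improve the order.

The closest statistical work concerns unseen species. Wu and Yang [9] used polynomial approximation to find the sample complexity of support-size estimation up to constant factors. Their minimum-mass condition plays the role of $c_h$, and their rate corresponds to the order $\gamma^2\log M$ of our learning time in Theorem 5.4. Polyanskiy and Wu [10] used duality and complex analysis for related problems. Ali [11] obtained a sharp exponent for an unweighted mean in an i.i.d. Poisson mixture.

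We borrow this approximation viewpoint, along with the classical link between harmonic measure and analytic continuation. The network problem additionally involves dependent observations, a different degree precision at each time lag, and heavy-tailed responses.

## 6 Conclusion and Future Work

In large sparse networks, the regret is governed by the time needed to collect enough rewards and to remove their sampling bias. We have computed this time to leading order. Hubs can make collection take $o(\log M)$ rounds, but removing the bias still takes order $\log M$.

The constant remains open for $\omega/2\le\gamma<r_0$ with finite variance, and for $\gamma_0<\gamma<r_0$ with infinite variance. Our algorithms are tuned to $\gamma$ and $F$. The results do not address the limit $T\to\infty$ with $M$ fixed.

## References

[1] X. Wang and M. Xu. Multi-agent multi-armed bandit with fully heavy-tailed dynamics. arXiv:2501.19239, 2025.

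[2] M. Xu and D. Klabjan. Decentralized randomly distributed multi-agent multi-armed bandit with heterogeneous rewards. arXiv:2306.05579, 2023.

[3] A. Dubey and A. Pentland. Cooperative multi-agent bandits with heavy tails. ICML, 2020.

[4] J. Liu, H. Qiu, L. Yang and M. Xu. Distributed multi-agent bandits over Erdős–Rényi random networks. arXiv:2510.22811, 2025.

[5] M. Xu and D. Klabjan. Regret lower bounds in multi-agent multi-armed bandit. arXiv:2308.08046, 2023.

[6] I. Barnea, T. Lancewicki and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501, 2024.

[7] Z. Peng. Adapting to decision-relevant non-stationarity in decentralized heterogeneous bandits. arXiv:2609.16824, 2026.

[8] S. Bubeck, N. Cesa-Bianchi and G. Lugosi. Bandits with heavy tail. IEEE Trans. Inf. Theory, 2013.

[9] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann. Statist., 2019.

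[10] Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

[11] E. Ali. Sharp minimax rates and adaptive estimation of latent proportions in bivariate Poisson mixtures. arXiv:2611.26047, 2026.

[12] E. Volz and D. Heckathorn. Probability based estimation theory for respondent driven sampling. J. Official Statistics, 2008.

[13] M. Giles. Multilevel Monte Carlo path simulation. Oper. Res., 2008.

[14] F. Chung and L. Lu. The average distances in random graphs with given expected degrees. PNAS, 2002.

[15] A. Clementi, C. Macci, A. Monti, F. Pasquale and R. Silvestri. Flooding time of edge-Markovian evolving graphs. SIAM J. Discrete Math., 2010.

[16] L. Dümbgen and J. Wellner. The density ratio of Poisson binomial versus Poisson distributions. Statist. Probab. Lett., 2020.

[17] M. Madiman and A. Barron. Generalized entropy power inequalities and monotonicity properties of information. IEEE Trans. Inf. Theory, 2007.

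## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

The claims involving only the weights follow from the law of large numbers and a union bound, using a moment of order above one.

Given these claims, the expected degree of $j$ lies between $(M-1)\min\{1,c_hh_j/(\theta M)\}$ and $2h_j$. By Chernoff's bound, each client violates item 3 with probability at most $e^{-c\log^2M}$. Finally, $\sum_jh_j\mathbf 1\{h_j>\log M\}$ has expectation $o(M)$, which gives the claim for $w(\mathcal L)$. ∎

### A.2 Proof of Lemma 3.2

*Item 1.* Every member of $S_s$ is joined to $m$ by a self-avoiding path whose edges occur in increasing rounds. For a path of length $l$, there are $\binom{t-s}{l}$ choices of rounds and at most $M^l$ choices of vertices. Weighted by its starting vertex, each path contributes at most $\theta(\nu/M)^l$ in expectation. Summing over $l$ gives $\theta(1+\nu)^{t-s}$.

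*Item 2.* Choose $b$ such that $\nu_b=\mathbf E[h^2;h\le b]/\theta>e^{\kappa'}-1$. With probability $1-o(1)$, we have $\sum_{h_j\le b}h_j^2=(1+o(1))\nu_b\theta M$. Condition on such weights.

Let $W_u$ be the total weight of those members of $S_{t-u}$ whose weight is at most $b$. Direct contacts of $m$ alone show that $W_{u_0}\to\infty$ in probability.

While $W_u\le M^{1-\eta}$, each remaining client with $h_j\le b$ joins at the next step independently, with probability at least
$$1-e^{-h_jW_u/(\theta M)}=(1-o(1))\frac{h_jW_u}{\theta M}.$$
Those already included contribute at most $bW_u=o(M)$ to $\sum_{h_j\le b}h_j^2$. The increment therefore has mean at least $(\nu_b-o(1))W_u$, and its variance is at most $b$ times its mean.

By Chebyshev's inequality, $W_{u+1}<e^{\kappa'}W_u$ has conditional probability at most $C/W_u$. Summed up to the first failure, these probabilities total at most $C/W_{u_0}$. On the regular event, all the counted clients are light. This proves item 2.

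*Item 3.* For large $M$, every edge has probability at least $c_h^2/(\theta M)$. Consider a message spreading from $m$. While at most half the clients hold it, their number grows by a factor $1+c$ with probability at least $c$ per round, by the Paley–Zygmund inequality. After that, each remaining client receives it with probability at least $c$ per round.

Thus the message reaches everyone within $C\log M$ rounds with probability at least $1/2$, for any weights. Reversing the order of those rounds shows that $m$ hears from everyone with the same probability. Disjoint blocks of rounds are independent given the weights, so $\mathsf T_m/\log M$ has a geometric tail. ∎

### A.3 Proof of Lemma 3.3

Suppose that $Z_1,\dots,Z_M$ are functions of independent variables, each of which enters at most two of the functions. Then
$$\operatorname{Var}\sum_iZ_i\le2\sum_i\operatorname{Var}Z_i.\tag{4}$$
Indeed, each nonconstant component of the orthogonal Hoeffding decomposition receives contributions from at most two of the $Z_i$. This is a case of the variance drop lemma of [17].

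On the regular event, no edge probability involving a light client is capped at one. Hence
$$\mathbf EB_i^n=\frac{h_i(w-h_i\mathbf 1\{i\in\mathcal R_n\})}{\theta M}.$$
Since $\sum_{i\in\mathcal R_n}h_i^2\le w\log^3M$, these means sum to $(1+o(1))w$. Inequality (4) and Chebyshev's inequality prove the first claim.

Let $Z=\sum_iB_i^n(Y_i-\overline Y)$. The vectors $B^n$ and $Y$ are independent, and $w\le2\theta M$. Therefore
$$|\mathbf EZ|\le C\sqrt v\,w\log^3M/M\le C\sqrt{vw}.$$
Condition on $Y$, and apply (4) to both terms of the variance decomposition. This gives
$$\operatorname{Var}Z\le2\sum_i\mathbf EB_i^n\,\mathbf E(Y_i-\overline Y)^2+2\sum_i(\mathbf EB_i^n)^2\,\mathbf EY_i^2\le Cvw.$$
Thus $\mathbf E|Z|\le C\sqrt{vw}$. Dividing by $w/2$ proves the second claim. ∎

## Appendix B. Construction of the Kernels

### B.1 A Conformal Map

Suppose $c_h<\kappa<\infty$. Let $\Psi$ map the convex domain $\mathcal D$ conformally onto the parabolic region $\{\zeta^2:|\Re\zeta|<1\}$, with $\Psi(c_h)=0$ and $\Psi'(c_h)<0$.

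By uniqueness, $\Psi$ commutes with conjugation. It therefore maps $\mathcal D\cap\mathbb R$ decreasingly onto $(-\infty,1)$. By Carathéodory's theorem, it extends to a homeomorphism of the closures in the Riemann sphere.

The function $\Re\sqrt\Psi$ is bounded and harmonic on $\mathcal D\setminus[c_h,\infty)$. It equals $0$ on the slit and $1$ on $\partial\mathcal D$. Consequently,
$$\Psi([c_h,\infty))=(-\infty,0],\qquad \Psi(0)=\omega^2.\tag{5}$$

If $\kappa\ge4c_h$, then $\mathcal D=\{|z|-\Re z<\kappa/2\}$. The function $\sinh^2(\pi\sqrt{z/\kappa})$ maps this region conformally onto $\mathbb C\setminus(-\infty,-1]$ and fixes $0$. It sends the slit to $[A^2,\infty)$, where $A=\sinh(\pi\sqrt{c_h/\kappa})$. In the complement of the two rays, the left ray has harmonic measure $\frac1\pi\arccos\frac{1-A^2}{1+A^2}=\frac2\pi\arctan A$ from $0$. This proves (1).

### B.2 Proof of Lemma 5.1

Within this proof, define $\chi,Q,\mathcal D,\Psi$ using $(c',\kappa')$ in place of $(c_h,\kappa)$. This dilates the domain and leaves $\omega=2a$ unchanged.

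*Approximating $1/x$.* If $\kappa'>c'$, let
$$f(z)=\frac{\cosh(\frac N2\sqrt{\Psi(z)})}{\cosh(aN)}.$$
This is analytic in $\mathcal D$ because $\cosh$ is even. If $\kappa'\le c'$, then $\mathcal D$ lies in the right half-plane, and we let $f(z)=e^{-Nz/(2c')}$. In both cases,
$$f(0)=1,\qquad |f|\le2e^{-aN}\text{ on }[c',\infty),\qquad |f|\le2e^{(1/2-a)N}\text{ on }\overline{\mathcal D}.$$

Put $\varphi(z)=(1-f(z))/z$. Then $|\varphi(x)-1/x|\le Ce^{-aN}$ for $x\ge c'$. On $\partial\mathcal D$,
$$|\varphi(z)|\le C(1+N)e^{(1/2-a)N}/(1+|z|).$$
Since $\varphi(z)=O(1/|z|)$ at infinity, Cauchy's formula gives
$$\varphi(x)=-\frac1{2\pi\mathrm i}\int_{\partial\mathcal D}\frac{\varphi(z)}{x-z}\,dz.\tag{6}$$

*Estimating $1/(x-z)$.* Fix $z\in\partial\mathcal D$, and write $\chi=\chi(z)$ and $\beta=\bar z/\chi$. Then $|\beta|\le1$ and $|1-\beta|=\sqrt{\kappa'/\chi}$. The variable
$$W_s=e^{s(1-\beta)z}\beta^{\Pi_{sx}}$$
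has mean $e^{-s(1-\beta)(x-z)}$. Either $|\beta|=1$ or $\chi=c'\le x$, so $x(|\beta|^2-1)\le\chi(|\beta|^2-1)$. It follows that
$$\mathbf E|W_s|^2=\exp\big(s[x(|\beta|^2-1)+2\Re z-2|z|^2/\chi]\big)\le e^{-2sQ(z)}=e^{-\kappa's}.\tag{7}$$
In particular, $1/(x-z)=(1-\beta)\int_0^\infty\mathbf EW_s\,ds$.

For $s\le n$, obtain $\Pi_{sx}$ by thinning $\Pi_{nx}$. The conditional mean of $W_s$ given $\Pi_{nx}=d$ is then
$$W_{s,n}(d)=e^{s(1-\beta)z}\big(1-(1-\beta)s/n\big)^d.$$
It has the same mean as $W_s$, and it satisfies the bound (7) by Jensen's inequality.

*The kernels.* For $n\le\lceil N/\kappa'\rceil$, define
$$q_n^N(d)=\Re\Big[-\frac1{2\pi\mathrm i}\int_{\partial\mathcal D}\varphi(z)(1-\beta)\int_{n-1}^nW_{s,n}(d)\,ds\,dz\Big].$$
Outside a disc, $\partial\mathcal D$ is a parabola, so $\int_{\partial\mathcal D}(1+|z|)^{-3/2}|dz|<\infty$. Minkowski's inequality and (7) now give the required norm bound.

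By (6), the sum of the means differs from $\varphi(x)$ only through the omitted values $s>\lceil N/\kappa'\rceil$. By (7), these contribute at most $C(1+N)e^{(1/2-a)N}e^{-N/2}$. This proves the bias bound. ∎

### B.3 Proof of Lemma 5.2

Let $\vartheta$ and $\ell=\ell(a)$ be as in (2). Put
$$\psi(\zeta)=\pi\ell\cot\frac{\pi\zeta}2+\frac\zeta2,\qquad \zeta_0=\frac{2\vartheta}\pi.$$
Direct calculation gives
$$\psi'(\zeta)=\frac12-\frac{\pi^2\ell}{2\sin^2(\pi\zeta/2)},\qquad \psi(\zeta_0)=a,\qquad \psi'(\zeta_0)=0,\qquad \psi''(\zeta_0)>0.\tag{8}$$

For $d\in\mathbb Z_+$, define the real number
$$I_d=\frac1{2\pi\mathrm i}\int_{\Re\zeta=1}(1-2/\zeta)^de^{N\psi(\zeta)}\frac{d\zeta}{\zeta^2}.$$
On this line, $|1-2/\zeta|=1$ and $\Re\psi=1/2$. Hence $|I_d|\le e^{N/2}$. The decay of $\zeta^{-2}$ allows us to move the line anywhere in $0<\Re\zeta\le1$.

For $I_0$, move it to $\Re\zeta=\zeta_0$. There,
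$$\Re\psi(\zeta_0+\mathrm iy)=\frac{\zeta_0}2+\frac{\pi\ell\sin2\vartheta}{\cosh\pi y-\cos2\vartheta}$$
is strictly decreasing in $|y|$. Laplace's method and (8) give $I_0\ge cN^{-1/2}e^{aN}$ for all $N\ge N_0$, where $N_0\ge1$ is a constant.

Next, let $\lambda\ge\ell N$ and $\tilde\psi(\zeta)=\psi(\zeta)-2\ell/\zeta$. Then
$$\mathbf EI_{\Pi_\lambda}=\frac1{2\pi\mathrm i}\int_{\Re\zeta=1/N}e^{N\tilde\psi(\zeta)-2(\lambda-\ell N)/\zeta}\frac{d\zeta}{\zeta^2}.$$
On $|\Re\zeta|\le1$, the function $\tilde\psi$ is analytic with bounded derivative. It is purely imaginary on the imaginary axis. The exponential is therefore bounded by a constant on the line of integration, and $|\mathbf EI_{\Pi_\lambda}|\le CN$.

For $N\ge N_0$, set
$$q_n^N(d)=\frac{n(1-I_{d+1}/I_0)}{d+1}.$$
Shifting the Poisson sum gives $\mathbf Eq_n^N(\Pi_{nx})=(1-\mathbf EI_{\Pi_{nx}}/I_0)/x$, which proves the bias bound. The norm bound follows from $\mathbf E(\Pi_\lambda+1)^{-2}\le2/\lambda^2$. For $N<N_0$, take $q_n^N=0$ and enlarge $C$. ∎

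## Appendix C. Proofs of Theorems

### C.1 Proof of Theorem 4.1

Assumption 3 gives $\mathbf E\langle X\rangle^{1+\epsilon}\le C$ for every reward $X$. Therefore
$$|\mathbf E[X]_N-\mathbf EX|\le Ce^{-r_0N},\qquad \mathbf E[X]_N^2\le Ce^{(1-2r_0)N},\qquad |[X]_N|\le e^{(1-r_0)N}.\tag{9}$$

*From identification to regret.* By (9) and Bernstein's inequality, the arm chosen in step 4 of the schedule is wrong with probability at most $2K\exp(-cM^{r_0-\gamma})$. Under Assumption 4, that step contributes $o(1)$ expected regret.

Suppose that the arm chosen in step 3 is wrong with probability $o(1)$, uniformly over clients and environments. By Cauchy–Schwarz and Lemma 3.2(3), that step costs $o(\Delta\log M)$ per client. Hence
$$\mathbf ER_T\le(1-1/K)M\Delta t_*+o(M\Delta\log M).\tag{10}$$

*Upper bound.* Take $\eta$ small enough that $e^N\le M^{1-\eta}$. Lemmas 3.1 and 3.2 give $|S_K\cap\mathcal L|\ge e^N/\log^3M$ with probability $1-o(1)$. Given the reward laws, this set is independent of the samples. By (9), the estimation error then has root mean square at most $M^{o(1)}e^{-r_0N}=o(\Delta)$. Apply (10), and let $\eta\downarrow0$ and $\kappa'\uparrow\kappa$.

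*Lower bound.* We may assume $\kappa<\infty$. Fix $\tau<\tau_0$, and let $t=\lfloor\tau\log M\rfloor$. Choose an arm $J$ uniformly. Following the rare-reward construction of [8], let it pay $H=(\rho/(4\Delta))^{1/\epsilon}$ with probability $\Delta/H$, and zero otherwise. All other arms pay zero. Assumption 3 holds.

Generate the rewards for all clients and rounds in advance. By Lemma 3.2(1), the probability that a client in $S_0$ has a nonzero reward available by round $t$ is at most
$$Ct\,e^{\kappa t}\Delta^{1+1/\epsilon}=o(1).$$
Outside this event, $m$ acts as it would if all rewards were zero. Those actions are independent of $J$, even if the weights are public. Each of the first $t$ pulls of $m$ is therefore wrong with probability at least $1-1/K-o(1)$. Sum over clients and rounds, and let $\tau\uparrow\tau_0$. ∎

### C.2 Upper Bounds in Theorems 5.3 and 5.4

For small $\eta$, both parameter choices in Section 5.1 satisfy
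$$r\le\min\{a,r_0\},\qquad e^N\le M^{1-\eta},\qquad e^{-rN}\le M^{-\gamma-c}.$$
Put $\mathsf w_n=e^{N-\kappa'n}$ if $\kappa<\infty$, and $\mathsf w_n=e^N$ otherwise. By Lemma 3.2(2), with probability $1-o(1)$ every level satisfies
$$w(\mathcal R_n)\ge\max\{\mathsf w_n,e^{\kappa'u_0}\}.\tag{11}$$

Condition on the reward laws, and on weights and $G_1$ in the regular event. The count $D_i^n$ is a sum of independent Bernoulli variables, each with parameter at most $p_i=h_i\log^3M/(\theta M)=o(1)$. Its mean is $nx_i$, where
$$x_i=\frac{h_i\,w(\mathcal L\setminus\{i\})}{\theta M}\ge(1-\eta)h_i\ge c'.$$

*Poisson counts.* Let $\widetilde Y_{i,k}^n$ be $Y_{i,k}^n$ with $D_i^n$ replaced by an independent $\Pi_{nx_i}$. For every $X$,
$$e^{-a\max\{N(X),0\}}\le e^{-rN(X)}\le e^{-rN}\langle X\rangle^\epsilon.$$
Also, $e^{N(X)}=e^N\langle X\rangle^{-1-\epsilon}$. Apply the kernel bounds conditionally on $X=X_{i,k}$. In both the bias and the second moment, the resulting power of $\langle X\rangle$ is $1+\epsilon$. Taking expectations gives
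$$\Big|\sum_n\mathbf E\widetilde Y_{i,k}^n-\frac{\mu_k^i}{x_i}\Big|\le M^{o(1)}e^{-rN}\tag{12}$$
and, with $v_n=M^{o(1)}e^{-2rN}\mathsf w_n$,
$$\max_i\mathbf E(\widetilde Y_{i,k}^n)^2\le v_n,\qquad \sum_ih_i^2\,\mathbf E(\widetilde Y_{i,k}^n)^2\le v_nM.\tag{13}$$
The last inequality uses $\sum_i h_i^2\le CM$ when $\kappa<\infty$. When $\kappa=\infty$, it uses the factor $1/x$ in Lemma 5.2.

*Actual counts.* We use a theorem of Dümbgen and Wellner [16]. For a sum of independent Bernoulli variables with parameters at most $p<1$, the mass function is at most $(1-p)^{-1}$ times the Poisson mass function with the same mean.

Thus (13) holds for $Y_{i,k}^n$ with $2v_n$ in place of $v_n$. The same theorem bounds the $\chi^2$-divergence of $D_i^n$ from $\Pi_{nx_i}$ by $2p_i$. Applying Cauchy–Schwarz twice,
$$\frac{\sum_ih_i|\mathbf EY_{i,k}^n-\mathbf E\widetilde Y_{i,k}^n|}{\sum_ih_i}\le\frac CM\sum_ih_i\sqrt{p_i\,\mathbf E(\widetilde Y_{i,k}^n)^2}\le C\sqrt{\frac{v_n\log^3M}M}\le M^{o(1)}e^{-rN}.\tag{14}$$

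*Sampling error.* There are $O(\log M)$ levels. By (11) and Lemma 3.3, with probability $1-o(1)$ each denominator in (3) is at least $w(\mathcal R_n)/2$. On these events, the total sampling error has expectation at most
$$C\sum_n\sqrt{v_n/\mathsf w_n}=M^{o(1)}e^{-rN}=o(\Delta).$$

Combine this with (12), (14) and Markov's inequality. With probability $1-o(1)$, every arm satisfies
$$\hat\mu_k=\frac{\sum_ih_i\mu_k^i/x_i}{\sum_ih_i}+o(\Delta)=\frac{\theta M^2}{w(\mathcal L)\,w([M])}\,\mu_k+o(\Delta).$$
The second equality uses $w(\mathcal L\setminus\{i\})=w(\mathcal L)-O(\log^3M)$. The common factor tends to $1/\theta$, so the maximizer is the optimal arm.

Now apply (10). As $\eta\downarrow0$, the limit of $t_*/\log M$ tends to $\gamma/(r\kappa)$ if $\kappa<\infty$, and to $\ell(\gamma)/c_h$ if $\kappa=\infty$. ∎

### C.3 A General Lower Bound

**Proposition C.1.** Let $\tau>0$, and define $\Phi$ in one of two ways:

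- **(I)** $\Phi=\frac12+\tau Q$.
- **(II)** $\Phi=\tau\max\{\kappa/2,Q\}$, provided that $\kappa\tau<1$.

Let $0<\zeta_0<d$. Suppose that $z(\zeta)$ and $V(\zeta)$ are analytic in a neighborhood of the strip $0\le\Re\zeta\le d$ and satisfy the following conditions.

(a) On $\Re\zeta=0$, we have $z(\zeta)\in[c_h,\infty)$ and $\Re V(\zeta)=0$.

(b) The function $\Phi(z(\zeta))-\Re V(\zeta)$ is bounded above on the strip, and it is nonpositive on $\Re\zeta=d$.

(c) We have $z(\zeta_0)=0$, and $\gamma'=V(\zeta_0)$ is real and smaller than $\min\{\gamma,\inf\Phi\}$.

Then $R^{\rm het}\ge(1-1/K)(\tau-o(1))M\Delta\log M$, even for deterministic rewards in $\{0,1\}$.

*Proof.* Let $t=\lfloor\tau\log M\rfloor$.

**Step 1: A measure that imitates weight zero.** Choose $\delta>0$ such that $\gamma''=\gamma'+\delta d^2<\min\{\gamma,\inf\Phi\}$. Choose $y_0>0$ such that $\delta y_0^2$ exceeds the upper bound in (b).

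For every polynomial $P$, Cauchy's formula on the rectangle $[0,d]+\mathrm i[-y_0,y_0]$ gives
$$P(0)=\frac1{2\pi\mathrm i}\oint P(z(\zeta))\,M^{\gamma'-V(\zeta)+\delta(\zeta^2-\zeta_0^2)}\frac{d\zeta}{\zeta-\zeta_0}=\int P\,d\sigma+\int P\,d\varrho.\tag{15}$$
Here the complex measure $\sigma$ comes from the left side of the rectangle, and $\varrho$ comes from the other three sides. Both are supported in a compact set $Z$ that does not depend on $M$. By (a), $\sigma$ is supported in $[c_h,\infty)$. Conditions (a) and (b) give
$$\|\sigma\|\le CM^{\gamma'},\qquad \int M^{\Phi}\,d|\varrho|\le CM^{\gamma''}.\tag{16}$$
In particular, $\|\varrho\|=o(1)$. Taking $P=1$ in (15) shows that $\sigma$ has total mass $1+o(1)$.

**Step 2: The environment.** Fix a small $\eta>0$. Constants hidden in $O(\eta)$ below do not depend on $\eta$.

Let $\lambda$ be uniform on $[1+\eta,1+2\eta]$. Let $\bar\sigma$ be the average of the images of $\sigma$ under $x\mapsto\lambda x$. It has Lebesgue density of modulus at most $\|\sigma\|/(\eta c_h)$, supported in a fixed compact subset of $(c_h,\infty)$. Define
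$$g=(1-\eta)\Delta\,\Re\frac{d\bar\sigma}{dF}.$$
By Assumption 2 and (16), $\|g\|_\infty=o(1)$ and $\int g\,dF=(1-\eta+o(1))\Delta$. For every real polynomial $P$ with $P(0)=0$, (15) gives
$$\Big|\int gP\,dF\Big|\le\Delta\,\mathbf E_\lambda\int|P(\lambda z)|\,d|\varrho|(z).\tag{17}$$

Choose $J$ uniformly from $[K]$. Given $J$ and the weights, draw independent bits with
$$\mathbf P(\xi_{i,k}=1)=\tfrac12+g(h_i)\mathbf 1\{k=J\}.$$
Arm $k$ always pays $\xi_{i,k}$ to client $i$.

Given only $J$, these bits are i.i.d. across clients. Since $\gamma<1/2$, with probability $1-o(1)$ arm $J$ is optimal and all other gaps lie in $[(1-2\eta)\Delta,\Delta]$. On the complementary event, substitute a fixed admissible instance. This changes probabilities by $o(1)$, so we analyze the original bits.

**Step 3: The observer's information.** Choose a constant $b\ge1+2\max_Z\chi$ such that $\mathbf E[h;h>b]<\eta\theta$. The event
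$$A=\Big\{\sum_jh_j\mathbf 1\{h_j>b\}\le\eta\theta M,\quad \max_jh_j\le\eta\theta M/b\Big\}$$
has probability $1-o(1)$. For large $M$, it remains true when any weight is replaced by a value in $[c_h,b]$.

Fix $m$. Let the *view* $\mathcal V$ consist of $\mathbf 1_A$ and, for each $s\le t$, all edges of $G_s$ that meet $S_{s-1}$. Consider the view, the bits of clients in $S_0$, and the algorithm's randomness. By induction on $s$, these determine the round-$s$ logs of all clients in $S_s$. In particular, they determine the first $t$ actions of $m$.

For $i\ne m$, set $s_i=s$ if $i\in S_{s-1}\setminus S_s$, and set $s_i=0$ if $i\notin S_0$. Let $n_*=M$ in case (I) and $n_*=M/\log M$ in case (II). On $A$, define
$$U=\{i\ne m:s_i\ge1,\ |S_{s_i}|\le n_*\},$$
and put $U=\emptyset$ otherwise. The view determines $U$. Moreover, $U\cup\{m\}=S_0$ with probability $1-o(1)$. In case (II), this follows from Lemma 3.2(1) and $\kappa\tau<1$.

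Fix $i\ne m$, and let $S'_s$ denote the sets obtained after deleting client $i$. A *slot* $(l,j)$ stands for the possible edge $\{i,j\}$ in round $l$. Put
$$\mathcal J_s=\{(l,j):l\le s,\ j\ne i\}\cup\{(l,j):s<l\le t,\ j\in S'_s\}.$$

For $s\ge1$, the event $s_i=s$ says that $i$ has a neighbor in $S'_s$ in round $s$, and no neighbor in $S'_l$ in any round $l>s$. Given the edges avoiding $i$, this event is a set $\mathcal E_s$ of zero-one patterns on $\mathcal J_s$. When $s_i=s$, we have $S_l=S'_l$ for all $l\ge s$.

Let $\mathcal F_i$ be generated by $\mathbf 1_A$, the other weights, the edges avoiding $i$, the value $s_i$, and the pattern on $\mathcal J_{s_i}$. These data determine the view. Set $b_i=\mathbf E[g(h_i)\mid\mathcal F_i]$.

Given $J$, consider the joint law of the view and the bits of clients in $U\cup\{m\}$. Let $\mathrm{KL}$ be its divergence from the law with the same view and independent fair bits. Only arm $J$ contributes, and we reveal its bits one at a time.

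The bits of other clients carry no further information about $h_i$ given $\mathcal F_i$. Hence the conditional bias of $\xi_{i,J}$ is a conditional expectation of $b_i$. A bit with bias $u$ has divergence at most $4u^2$ from a fair bit. The chain rule and Jensen's inequality therefore give
$$\mathrm{KL}\le4\|g\|_\infty^2+4\sum_{i\ne m}\mathbf E[b_i^2;\ i\in U].\tag{18}$$

**Step 4: The posterior bias.** Condition on the weights other than $h_i$ and on the edges avoiding $i$. Then $h_i$ still has law $F$. Write $u_j=h_j/(\theta M)$.

Only weights compatible with $A$ contribute to (18), so $bu_j\le\eta$. We may also assume $\sum_{j\ne i}u_j\le1+2\eta$. Indeed, Hoeffding's inequality for the weights at most $b$ shows that the remaining cases contribute $O(Me^{-cM})$ in total.

Fix $s\ge1$ with $|S'_s|\le n_*$. Put $\bar s=t$ in case (I) and $\bar s=s$ in case (II). In case (II), we have $\sum_{j\in S'_s}u_j\le\eta+b/(\theta\log M)\le2\eta$. In both cases, it follows that
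$$\sum_{(l,j)\in\mathcal J_s}u_j\le\bar s+2\eta t.\tag{19}$$

When $h_i=x\le b$, a pattern $\mathbf e\in\mathcal E_s$ has probability
$$L_{\mathbf e}(x)=\prod_{(l,j)\in\mathcal J_s}(xu_j)^{e_{lj}}(1-xu_j)^{1-e_{lj}}.$$
This is a real polynomial. It vanishes at zero because the pattern contains an edge.

Let $p(\mathbf e)$ be the conditional probability that both this pattern and $A$ occur. On that event,
$$b_i=\frac1{p(\mathbf e)}\int gL_{\mathbf e}\,dF,\qquad p(\mathbf e)\ge\int_{c_h}^bL_{\mathbf e}\,dF.$$
By (19), $(\log L_{\mathbf e})'\ge-Ct$ on $[c_h,b]$. Integrate over $[\lambda\chi(z),\lambda\chi(z)+1/t]$ and use Assumption 2. For all $z\in Z$ and all $\lambda$, this yields
$$p(\mathbf e)\ge\frac ct\,L_{\mathbf e}(\lambda\chi(z)).\tag{20}$$

Write $z'=\lambda z$ and $x'=\lambda\chi(z)$. For a single slot,
$$\frac{|z'u_j|^2}{x'u_j}+\frac{|1-z'u_j|^2}{1-x'u_j}=1+\frac{u_j|z'-x'|^2}{x'(1-x'u_j)}\le\exp\Big(\frac{2\lambda u_jQ(z)}{1-\eta}\Big).$$
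The first term on the left is at most $Cu_j$. Every pattern in $\mathcal E_s$ has an edge in some slot $(s,j)$ with $j\in S'_s$. Sum over the choice of that slot, and sum freely over the other slots. By (19),
$$\sum_{\mathbf e\in\mathcal E_s}\frac{|L_{\mathbf e}(\lambda z)|^2}{L_{\mathbf e}(\lambda\chi(z))}\le C\frac{w(S'_s)}M\,e^{2(\bar s+O(\eta)t)Q(z)}.\tag{21}$$

Combine (17), (20) and (21) using Minkowski's inequality. Since $Q$ is bounded on $Z$,
$$\sum_{\mathbf e\in\mathcal E_s}\frac{(\int gL_{\mathbf e}\,dF)^2}{p(\mathbf e)}\le Ct\,\Delta^2M^{O(\eta)}\frac{w(S'_s)}M\Big(\int e^{\bar sQ}\,d|\varrho|\Big)^2.$$

Now take expectations, using $S'_s\subseteq S_s$. In case (I), use $\mathbf Ew(S_s)\le\theta M$. In case (II), use Lemma 3.2(1) and
$$\tfrac\kappa2(t-s)+sQ\le t\max\{\kappa/2,Q\}.$$
In either case, $\sqrt{\mathbf Ew(S_s)}\,e^{\bar sQ}\le CM^\Phi$. Summing over $s$ and $i$, and applying (16) and (18), we obtain
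$$\mathrm{KL}\le o(1)+Ct^2M^{-2(\gamma-\gamma'')+O(\eta)}.$$
This is $o(1)$ for all sufficiently small $\eta$.

**Step 5: Regret.** Apply Pinsker's inequality, and recall that $U\cup\{m\}=S_0$ with probability $1-o(1)$. Given $J$, the law of the first $t$ actions of $m$ is within $o(1)$ in total variation of a law that does not depend on $J$. Each action therefore equals $J$ with probability at most $1/K+o(1)$, uniformly in $m$. Hence
$$\mathbf ER_T\ge(1-2\eta)(1-1/K-o(1))M\Delta t.$$
Letting $\eta\downarrow0$ completes the proof. ∎

### C.4 Completion of Theorems 5.3–5.5

*Lower bound in Theorem 5.3.* Theorem 4.1 supplies the term $1+1/\epsilon\ge2$. This suffices when $\omega=1$, so assume $\omega<1$.

Fix $\tau<2\gamma/(\omega\kappa)$. Then $\kappa\tau<1$, because $\gamma<\omega/2$. We apply Proposition C.1(II) with $d\in(\omega,1)$ and
$$z(\zeta)=\Psi^{-1}(\zeta^2),\qquad V(\zeta)=\frac{\kappa\tau}{2d}\zeta,\qquad \zeta_0=\omega.$$
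Equation (5) gives (a) and $z(\zeta_0)=0$. Since $z(\zeta)\in\mathcal D$, we have $\Phi(z(\zeta))=\kappa\tau/2$ throughout the strip, which gives (b). Finally, $\gamma'=\kappa\tau\omega/(2d)$ satisfies (c) when $d$ is close to $1$. Let $\tau\uparrow2\gamma/(\omega\kappa)$. ∎

*Lower bound in Theorem 5.4.* Fix $0<a<\min\{\gamma,\gamma_0\}$. Take $\ell,\psi,\zeta_0$ from Appendix B.3, and put $\tau=\ell/c_h$. We apply Proposition C.1(I) with $d=1$ and
$$z(\zeta)=-\frac{\zeta^2\psi'(\zeta)}{2\tau},\qquad V(\zeta)=\psi(\zeta)+\zeta\psi'(\zeta).$$
The singularities at zero are removable, so both functions are analytic for $|\Re\zeta|<2$. By (8), $z(\zeta_0)=0$ and $V(\zeta_0)=a$. This proves (c).

The function $V$ is odd and real on the real axis, so it is purely imaginary on the imaginary axis. Write $u=\pi y/2$. The inequality $\sinh u/u\le e^{u^2/6}$ gives
$$\tau z(\mathrm iy)=\ell\Big(\frac u{\sinh u}\Big)^2+\frac{y^2}4\ge\ell+y^2\Big(\frac14-\frac{\pi^2\ell}{12}\Big)\ge\ell.$$
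This proves (a).

On the line $\zeta=1+\mathrm iy$, we have $\Re\psi=1/2$, and $\psi'=\frac12(1-\pi^2\ell/\cosh^2u)$ is real and positive. Since $\ell\le1/(4+\pi^2)$,
$$\tau|z(\zeta)|\ge\tfrac14(1-\pi^2\ell)\ge\ell.$$
Thus $|z(\zeta)|\ge c_h$, and
$$\tau Q(z(\zeta))=\tfrac12\psi'(\zeta)\big(|\zeta|^2+\Re(\zeta^2)\big)=\psi'(\zeta).$$
It follows that $\Phi(z(\zeta))=\frac12+\psi'(\zeta)=\Re V(\zeta)$ on this line.

As $|\Im\zeta|\to\infty$ in the strip, $\tau z(\zeta)=-\zeta^2/4+O(1)$ and $V(\zeta)=\zeta+O(1)$. Since $|\zeta|^2+\Re(\zeta^2)=2(\Re\zeta)^2$, both $Q(z(\zeta))$ and $\Re V(\zeta)$ stay bounded. This proves (b). Let $a\uparrow\min\{\gamma,\gamma_0\}$. ∎

*Proof of Theorem 5.5.* The preceding argument does not use the value of $\kappa$. It gives the lower bound with $\tau=\ell(\min\{\gamma,\gamma_0\})/c_h>0$ for every $\alpha>1$.

For the upper bound, run the schedule with $t_*=K$ and arbitrary estimates in step 3. By Lemma 3.2(3), the first three steps last $O(\log M)$ rounds in expectation. Step 4 costs $o(1)$, as shown in Appendix C.1. ∎

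### C.5 Proof of Proposition 5.6

The lower-bound instance of Appendix C.1 ignores the weights, and the argument remains valid when they are public. It therefore applies in both settings. For the upper bounds, use the parameters of Section 4.1.

If clients know their own weights, increase $t_*$ by one and run a level-zero survey with $Y_i=[X_{i,k}]_N/h_i$. Then $w(\mathcal R_0)\ge e^N$ with probability $1-o(1)$. By (9), Lemma 3.3 applies with $v=Ce^{(1-2r_0)N}$. Hence $\widehat Y=M\mu_k/w([M])+o(\Delta)$ with probability $1-o(1)$.

If the reward laws are independent of the weights, use the homogeneous estimator. By symmetry, $(S_K\cap\mathcal L)\setminus\{m\}$ is a uniformly random subset of the other clients, given its size and the reward laws. Sampling the bounded local means adds a root mean square error of $O(|S_K\cap\mathcal L|^{-1/2})$. This is $o(\Delta)$ on the event used in Appendix C.1.

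In both cases, (10) completes the proof. ∎
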